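\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\spn}{\operatorname{span}}

\title{Optimal Iteration Complexity of Recovering One-Hidden-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sequential iterations are needed to recover a one-hidden-layer sigmoid network from binary labels under Gaussian inputs. An iteration, or round, consists of one forward and one backward multiplication by the data matrix. The products are exact, samples may be reused, and all other computation is free. The model therefore contains gradient descent on any loss, its accelerated variants, and tensor power methods. Suppose that the network has $K$ neurons and condition number at most $\kappa\le K$, and that $n=d^{1+\epsilon}$ samples are given in dimension $d\to\infty$, where $0<\epsilon<1$. We prove that the optimal number of rounds is
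\[
\frac{\log(K/\kappa)}{2\log\frac{\kappa+1}{\kappa-1}}+\frac1\epsilon+O(\kappa).
\]
The lower bound is non-asymptotic and holds already at constant accuracy. It comes from a network whose neurons can only be discovered in a fixed order, and it persists until $n$ is nearly $d^2$, which is the largest possible range. The matching algorithm reweights the samples so as to saturate the neurons it has already detected.
\end{abstract}

\section{Introduction}

Recovery guarantees for neural networks usually come in two stages. A moment method moves the weights close to the ground truth, and gradient descent then converges at a linear rate. Fu, Chi and Liang \cite{fcl} developed this program for classification, following the regression analysis of Zhong et al.\ \cite{zhong}. For a sigmoid network of fixed width, they showed that the empirical cross entropy is strongly convex near the ground truth once the sample size is of order $d\log^2d$. They proposed a tensor initialization to reach that neighborhood.

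This sample size leaves little room for improvement. The other resource is the number of iterations, each of which must wait for the previous one. Could another loss, a wider student network or a better initialization reach the ground truth in a few steps? We answer this question with matching lower and upper bounds.

\subsection{Problem Formulation}

We use the fully-connected model of \cite{fcl}. The samples $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim\mathcal N(0,I_d)$ and
\[
\mathbb P(y_i=1\mid x_i)=\frac1K\sum_{k=1}^K\phi(w_k^\top x_i),\qquad \phi(z)=\frac1{1+e^{-z}}.
\]
Let $\mathcal W(K,\kappa)$ be the set of matrices $W^\star=[w_1,\dots,w_K]\in\R^{d\times K}$ with $1/2\le\|w_k\|\le1$ for all $k$ and $\sigma_1(W^\star)/\sigma_K(W^\star)\le\kappa$. An estimate \emph{recovers} $W^\star$ if, after a permutation, each of its columns is within distance $1/4$ of the corresponding $w_k$. Let $X\in\R^{n\times d}$ have rows $x_i^\top$.

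\begin{definition}[Round]\label{def:round}
An algorithm of block size $b$ is given all the labels. In round $t$ it chooses $V_t\in\R^{d\times b}$ and receives $XV_t$. It then chooses $S_t\in\R^{n\times b}$ and receives $X^\top S_t$. Each choice, and the final output, is an arbitrary measurable function of a random seed and of everything received so far.
\end{definition}

The gradient of the empirical cross entropy at $W$ is $X^\top S$, where $S$ is computed from the labels and $XW$. Hence one step of gradient descent is one round. The same is true for any other loss, for any minibatch, and for a student of any depth whose first layer has at most $b$ units. A Hessian-vector product, or a step of a power method on an empirical moment tensor, is also one round.

For $1<\kappa\le K$ we define
\begin{equation}\label{eq:Lambda}
\theta=\log\frac{\kappa+1}{\kappa-1},\qquad \Lambda=\frac{\log(K/\kappa)}{2\theta}.
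\end{equation}
We have $\theta\ge2/\kappa$, and $\Lambda\sim\frac\kappa4\log(K/\kappa)$ when $\kappa$ is large.

\subsection{Our Contributions}

\begin{itemize}
\item \emph{A lower bound on the number of rounds:} We construct a network in $\mathcal W(K,\kappa)$ on which every algorithm needs about $\Lambda+\log d/\log(n/d)$ rounds, whenever $d\le n\le d^2/\mathrm{poly}(K,b,\log d)$ (Theorem~\ref{thm:lower}). The bound concerns exact products with the actual samples. It involves no adversarial noise and no hardness assumption.

\item \emph{A matching initialization:} For fixed $K$, we give an algorithm that works from order $d\log^2d$ samples (Theorem~\ref{thm:upper}). For $n=d^{1+\epsilon}$ it attains the lower bound up to an additive $O(\kappa)$, with an absolute implied constant (Corollary~\ref{cor:exact}). In particular, the optimal number of rounds grows like $\log K$ for every fixed $\kappa>1$.

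\item \emph{A limit on tensor initialization:} A method whose number of rounds is polylogarithmic in $d$, uniformly in $K$ and $\kappa$, needs $d^{2-o(1)}$ samples (Corollary~\ref{cor:tensor}). This applies to the initialization of \cite{fcl,zhong} when its power method is run for polylogarithmically many steps.
\end{itemize}

The main difficulty in the lower bound is that the answers are exact and the algorithm may be discontinuous. After one backward product, the samples are no longer independent given what the algorithm has seen. We show that this dependence passes through only $\mathrm{poly}(K,b,\log d)$ real numbers, and we remove it by a change of measure.

\subsection{Related Work}

The closest lower bounds are those for general first order methods, due to Celentano, Montanari and Wu \cite{cmw} and Montanari and Wu \cite{mw}. Troiani et al.\ \cite{troiani} apply this theory to multi-index models and describe how directions are learned one after another. These results take $n$ proportional to $d$, a bounded number of iterations, and Lipschitz updates. Theorem~\ref{thm:lower} needs none of these restrictions.

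Sequential, or staircase, learning is also studied for particular gradient methods in \cite{abbe,dandi}, and limitations of vanilla stochastic gradient descent are proved in \cite{bs}. The statistical query and low-degree bounds of \cite{dlb,lm} concern the dependence of the sample size on $d$. To our knowledge, no earlier work determines how the number of iterations depends on the width and the condition number.

For exact matrix-vector queries, Simchowitz, El Alaoui and Recht \cite{ser} prove logarithmic lower bounds for principal component analysis by controlling the growth of an overlap. Our term $\log d/\log(n/d)$ is the analogue of their bound. Braverman et al.\ \cite{bhsw} treat linear regression by conditioning a Wishart matrix on adaptive queries.

Several of our tools have familiar sources. The hard network is modeled on Nesterov's tridiagonal quadratic \cite{nesterov}, and its optimality rests on the Chebyshev argument for inverses of band matrices \cite{dms}. Gaussian conditioning is used as in \cite{bolthausen}. The change of measure is a max-information argument from adaptive data analysis \cite{dwork}. On the algorithmic side, Sun, Ioannidis and Montanari \cite{sim} use the first moment to enable a spectral step. Ioannidis and Montanari \cite{im} reweight samples to probe a sum of sigmoids where most units saturate. Our second phase is the noisy power method \cite{hp}.

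\subsection{Paper Organization and Notations}

Section~\ref{sec:lower} gives the hard network and the lower bound. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

We write $s_i=2y_i-1$, $\psi(z)=2\phi(z)-1=\tanh(z/2)$ and $h(x)=\frac1K\sum_k\psi(w_k^\top x)$, so that $\mathbb P(s\mid x)=(1+sh(x))/2$. The function $\psi$ is odd and has bounded derivatives. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_\F$, and $P_U$ is the orthogonal projection onto $U$. The symbol $\mathsf g$ denotes a scalar standard Gaussian. Logarithms are natural. The constants $c,C$ are absolute, except in Section~\ref{sec:upper} and Appendix~\ref{app:upper}.

\section{A Hard Network and its Lower Bound}\label{sec:lower}

\subsection{Chains of neurons}

Fix $T\ge0$ and integers $F_1,\dots,F_{T+1}\ge2$, and put $F_0=0$. Take disjoint groups $L_0,\dots,L_T\subseteq[K]$ of sizes $N_j=F_j+F_{j+1}$. Define a symmetric matrix $\Sigma\in\R^{K\times K}$ by
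\begin{equation}\label{eq:Sigma}
\Sigma_{kk}=1,\qquad \Sigma_{kl}=-\frac{F_j}{N_{j-1}N_j}\quad\text{for }k\in L_{j-1},\ l\in L_j,\ 1\le j\le T,
\end{equation}
with all other entries zero.

\begin{definition}[Chain]
If $\Sigma$ is positive definite, a network with $W^{\star\top}W^\star=\Sigma$ is called a chain of length $T$.
\end{definition}

The rows of $\Sigma$ indexed by $L_0,\dots,L_{T-1}$ sum to zero. These neurons are therefore orthogonal to $\sum_kw_k$, which is the direction of the first moment $\E[sx]$. The second moment $\E[sxx^\top]$ vanishes because $\psi$ is odd. Informally, a group becomes visible only after its neighbor has been found, so an algorithm has to walk from $L_T$ down to $L_0$. The next lemma shows that this walk can be long even if the network is well conditioned.

\begin{lemma}[Long chains]\label{lem:chain}
For $1<\kappa\le K$, there is a chain in $\mathcal W(K,\kappa)$ of length $T\ge\max\{\Lambda-2\kappa,\ \kappa/4-2,\ 0\}$.
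\end{lemma}

\subsection{Lower bound on the number of rounds}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge3$, $\Xi=(Kb\log d)^C$ and $d\le n\le d^2/\Xi$. Let $W^\star$ be a uniformly random rotation of a chain of length $T$ with $K$ neurons. If an algorithm of block size $b$ uses
\begin{equation}\label{eq:lower}
R\le T+\frac{\log(d/\Xi)}{\log(\Xi n/d)}
\end{equation}
rounds, then it recovers $W^\star$ with probability at most $1/d$, even if it knows $\Sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The first term in \eqref{eq:lower} is the time needed to reach $L_0$. The second is the time needed afterwards to tell two neurons of $L_0$ apart. The width and the block size may grow as small powers of $d$.

\begin{corollary}\label{cor:tensor}
Fix $a\ge1$ and let $K=\kappa=\lceil\log^{a+1}d\rceil$. Suppose that an algorithm of block size $d^{o(1)}$ recovers every network in $\mathcal W(K,\kappa)$ with probability $0.9$ in $\log^ad$ rounds. Then $n\ge d^{2-o(1)}$.
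\end{corollary}

Indeed, Lemma~\ref{lem:chain} gives $T>\log^ad$ for large $d$. Theorem~\ref{thm:lower} then rules out $n=\lfloor d^2/\Xi\rfloor$, and hence every smaller $n$.

The sample bound stated for the tensor initialization in \cite[Theorem 3]{fcl} is $d\cdot\mathrm{poly}(K,\kappa,\log d)$. By Corollary~\ref{cor:tensor}, it cannot hold if the power method in that initialization is stopped after $\log^ad$ steps. One can see where the loss occurs: for the sigmoid, the method contracts the third moment with a random direction, whose correlation with each neuron is of order $d^{-1/2}$. The algorithm below learns this direction from the data.

\section{Initialization via Saturation}\label{sec:upper}

\subsection{Preliminary and Algorithm}

In this section $K$, $\kappa\in(1,K]$ and an accuracy $\delta\in(0,1/4]$ are fixed, and constants may depend on them. Define
\[
c(r)=\E\,\psi'(r\mathsf g),\qquad \beta(r)=\E\,\psi'''(r\mathsf g),\qquad c_k=c(\|w_k\|).
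\]
Since $\frac12(1-z^2/4)\le\psi'(z)\le\frac12$, we have $3/8\le c_k\le1/2$. Since $|\psi''|\le1$ and $\int\psi'=2$, the function $c$ is $1$-Lipschitz and $c(r)\le1/r$. The following lemma is a converse to Lemma~\ref{lem:chain}.

\begin{lemma}[No longer chains]\label{lem:cheb}
Let $T_1=\min\{K,\lceil\Lambda+8\kappa\rceil\}$. There is $\eta=\eta(K,\kappa)\in(0,1/2)$ with the following property. For every $W^\star\in\mathcal W(K,\kappa)$ and all sets $[K]=I_0\supseteq I_1\supseteq\dots\supseteq I_{T_1}\ne\emptyset$, the vectors $r_t=\sum_{k\in I_t}c_kw_k$ satisfy $|\langle r_t,r_{t'}\rangle|>2K^2\eta$ for some $t\ne t'$.
\end{lemma}

Let $\mathcal A=\{\eta^{-2j}:1\le j\le K^2+1\}$. For a subspace $U$ and a scale $a\in\mathcal A$, define the weight
\[
g_{U,a}(x)=\min\Big\{M,\ a^{-\dim U}\exp\big(\tfrac12(1-a^{-2})\|P_Ux\|^2\big)\Big\}.
\]
Without the truncation at $M$, this is the density ratio that stretches $P_Ux$ by the factor $a$. For large $a$ it saturates every neuron with a noticeable component in $U$. We fix the constant $M$ so that $\E g_{U,a}\ge1-\eta$ whenever $a\in\mathcal A$ and $\dim U\le K(K^2+1)$.

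Let $\mathcal H(x)_{ijk}=x_ix_jx_k-x_i\delta_{jk}-x_j\delta_{ik}-x_k\delta_{ij}$ be the third Hermite tensor. Let $\mathcal K$ be the set of $A=[a_1,\dots,a_K]\in\R^{K\times K}$ with $\|a_k\|\le1$ and $\sigma_K(A)\ge1/(4\kappa)$. Put $\mathcal T(A)=\frac1K\sum_k\beta(\|a_k\|)a_k^{\otimes3}$. In Algorithm~\ref{alg}, every round uses a new batch of $n_0=\lfloor n/(K+\log d+3)\rfloor$ samples, and $\widehat\E$ denotes the average over that batch.

\begin{algorithm}[h]
\caption{Initialization via Saturation}\label{alg}
\textbf{Phase 1.} Set $\widehat U_0=\{0\}$. For $t=0,\dots,T_1-1$, set
\[
\widehat U_{t+1}=\widehat U_t+\spn\big\{\widehat\E[s\,g_{\widehat U_t,a}(x)\,x]:a\in\mathcal A\big\}.
\]
\textbf{Phase 2.} Draw a uniform unit vector $\alpha\in\widehat U_{T_1}$ and a uniform orthonormal frame $V_0\in\R^{d\times K}$. For $j=0,\dots,J$, let $V_{j+1}$ be an orthonormal basis for the columns of $\widehat\E[s\,\mathcal H(x)(\alpha,I,I)]V_j$.\\
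\textbf{Phase 3.} Put $V=V_{J+1}$. Let $\widehat A$ minimize $\|\mathcal T(A)-\widehat\E[s\,\mathcal H(V^\top x)]\|_\F$ over a fixed, sufficiently fine finite net of $\mathcal K$. Output $\widehat W=V\widehat A$.
\end{algorithm}

The algorithm has constant block size and uses $T_1+J+2$ rounds.

\subsection{Performance Guarantee}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is $C_\star=C_\star(K,\kappa,\delta)$ with the following property. Let $d\ge C_\star$, $\Gamma=C_\star\log^2d$, $n\ge e\Gamma d$ and $J=\lceil\log d/\log(n/(\Gamma d))\rceil$. For every $W^\star\in\mathcal W(K,\kappa)$, with probability at least $0.9$, the output of Algorithm~\ref{alg} satisfies $\|\widehat W-W^\star\|_\F\le\delta$ after a permutation of its columns. The number of rounds is at most
\[
\Lambda+8\kappa+\frac{\log d}{\log(n/(\Gamma d))}+4 .
\]
If $n\ge e\Gamma d^2$, the same guarantee can be achieved in $\log d/\log(n/(\Gamma d^2))+3$ rounds.
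\end{theorem}

The proof is in Appendix~\ref{app:upper}. For small $\delta$, the output lies in the neighborhood in which \cite{fcl} analyzes gradient descent. The last statement shows that, with $d^{2+\epsilon}$ samples, the number of rounds no longer depends on $K$ or $\kappa$ as $d\to\infty$. The exponent $2$ in Theorem~\ref{thm:lower} is therefore optimal. Below that exponent, Lemma~\ref{lem:chain} and the two theorems combine as follows.

\begin{corollary}[Optimal Number of Rounds]\label{cor:exact}
Fix $1<\kappa\le K$ and $0<\epsilon<1$, and let $n=\lceil d^{1+\epsilon}\rceil$. Let $R^\star$ be the least number of rounds in which an algorithm of block size $d^{o(1)}$ recovers every network in $\mathcal W(K,\kappa)$ with probability $0.9$, for all large $d$. Then
\[
\max\{\Lambda-2\kappa,\ \kappa/4-2,\ 0\}\ \le\ R^\star-\frac1\epsilon\ \le\ \Lambda+12\kappa .
\]
In particular, $R^\star=\Theta\big(\kappa\log(eK/\kappa)+1/\epsilon\big)$ for $2\le\kappa\le K$, with absolute constants.
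\end{corollary}

\section{Conclusions}\label{sec:conc}

Between linear and quadratic sample sizes, recovering a sigmoid network has two sequential costs, and they add. The first is the time to reach every neuron from the first moment, which is governed by the width and the condition number. The second is the time to separate symmetric neurons, which is governed by $n/d$. No choice of loss or update rule removes either cost.

Our lower bound counts rounds. It bounds arithmetic for full-batch methods, but a minibatch round can be much cheaper than a full one. Also, the lower bound loses only polynomial factors in $K$, whereas the constant $C_\star$ comes from compactness and from heavy reweighting, and is very large. We do not know whether the optimal number of rounds can be attained with $C_\star$ polynomial in $K$.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

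The proof has three steps.
\begin{enumerate}
\item We use the random rotation to replace the algorithm by one that queries the Gram matrix of the samples (Lemma~\ref{lem:kernel}).
\item We express its answers through noisy linear observations of the $K$ relevant coordinates (Lemma~\ref{lem:process}).
\item We bound the growth of the signal in these observations in each round (Lemma~\ref{lem:growth}).
\end{enumerate}
The three lemmas are proved in Appendix~\ref{app:aux}.

Identify $\R^K$ with the first $K$ coordinates of $\R^d$. In this appendix and in the proofs of these lemmas, $w_1,\dots,w_K\in\R^K$ are fixed vectors with Gram matrix $\Sigma$, and $h$ is defined from them. The ground truth is $\Omega[w_1,\dots,w_K]$ for a Haar orthogonal matrix $\Omega$.

Put $I_0=[K]$, and $I_t=L_0\cup\dots\cup L_{T-t}$ for $1\le t\le T$. Define increasing subspaces of $\R^K$ by
\[
U_0=\{0\},\qquad U_{t+1}=\spn\Big(\Big\{\sum_kw_k\Big\}\cup\{w_l:l\notin I_t\}\Big),\quad 0\le t\le T.
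\]
The zero row sums and the band structure of $\Sigma$ give
\begin{equation}\label{eq:hidden}
w_l\perp U_t\qquad\text{for }l\in I_t,\ 0\le t\le T .
\end{equation}
Since $|L_0|\ge2$, we may assume $1,2\in L_0$. The unit vector $u_\star=(w_1-w_2)/\sqrt2$ is orthogonal to $w_1+w_2$ and to every $w_l$ with $l\ge3$. In particular $u_\star\perp U_{T+1}$.

By \eqref{eq:lower}, $R\le K+\log d$. Put $p=(R+1)(b+K)$, $\bar p=(R+1)p$ and $\bar n=n+p$. We have $\Xi\le d$. If the exponent in $\Xi$ is large, it follows that $d$ is large, $K+\bar p\le d/100$ and $\bar n\le2n\le d^2$.

Let $\bar X=[Z,G]\in\R^{\bar n\times d}$ be standard Gaussian, where $Z$ has $K$ columns and rows $z_i^\top$. Draw labels with $\mathbb P(s_i\mid \bar X)=(1+s_ih(z_i))/2$. In the \emph{kernel game}, a randomized player sees the labels. For $t=1,\dots,R+1$, the player chooses $Q_t\in\R^{\bar n\times p}$ such that $[Q_1,\dots,Q_t]$ has orthonormal columns, and receives $\bar X\bar X^\top Q_t$.

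\begin{lemma}\label{lem:kernel}
Every algorithm with $R$ rounds can be coupled with a player of the kernel game so that the columns of $\Omega^\top\widehat W$ lie in the column span of $\bar X^\top[Q_1,\dots,Q_{R+1}]$.
\end{lemma}

Below, \emph{fresh} means independent of everything drawn earlier.

\begin{lemma}\label{lem:process}
The kernel game can be coupled with the following process. Draw $Z$, the labels and the player's seed. Then, for $t=1,\dots,R+1$:
\begin{enumerate}
\item[(a)] compute $Q_t$ as a fixed function of the labels, the seed and $(A_r,C_r,Y_r)_{r<t}$;
\item[(b)] set $A_t=Z^\top Q_t$;
\item[(c)] let $C_t\in\R^{p\times p}$ be the triangular QR factor of a fresh standard Gaussian matrix of size $(d-K-(t-1)p)\times p$, and set
\begin{equation}\label{eq:B}
B_t=\Big(A_t-\sum_{r<t}B_r\big(Y_r^\top Q_t-B_r^\top A_t\big)\Big)C_t^{-1}\in\R^{K\times p};
\end{equation}
\item[(d)] set $Y_t=ZB_t+G_t$, where $G_t\in\R^{\bar n\times p}$ is fresh and standard Gaussian.
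\end{enumerate}
Write $B_{\le t}=[B_1,\dots,B_t]$. In this coupling, every $v$ in the column span of $\bar X^\top[Q_1,\dots,Q_{R+1}]$ satisfies $|\langle u,v\rangle|\le\|B_{\le R+1}^\top u\|\,\|v\|$ for all $u\in\R^K$.
\end{lemma}

We measure progress by
\[
\mu_t=\|P_{U_t^\perp}B_{\le t}\|_\F^2\quad(t\le T+1),\qquad \nu_t=\|B_{\le t}^\top u_\star\|^2,\qquad \mu_0=\nu_0=0 .
\]

\begin{lemma}\label{lem:growth}
Let $\Xi_0=(Kb\log d)^{C_0}$, where $C_0$ is a large absolute constant that does not depend on the exponent in $\Xi$. With probability at least $1-1/d$, for all $0\le t\le R$,
\begin{align}
\mu_{t+1}&\le\mu_t+\Xi_0(1+n\mu_t^2)/d\qquad\text{if }t\le T,\label{eq:mu}\\
\nu_{t+1}&\le\nu_t+\Xi_0(1+n\nu_t)/d.\label{eq:nu}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Xi_1=4(R+1)\Xi_0$, and choose the exponent in $\Xi$ so that $\Xi\ge16\Xi_1^2$. Work on the event of Lemma~\ref{lem:growth}. Since $n(\Xi_1/d)^2\le1$, induction on \eqref{eq:mu} gives
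\[
\nu_t\le\mu_t\le2t\,\Xi_0/d\le\Xi_1/d\qquad\text{for }t\le\min\{T,R\}+1 .
\]
If $\nu_t\le\bar\nu$ and $\bar\nu\ge\Xi_1/d$, then \eqref{eq:nu} gives $\nu_{t+1}\le\bar\nu(2+\Xi_0n/d)\le\bar\nu\,\Xi_1n/d$. Hence, by \eqref{eq:lower},
\[
\nu_{R+1}\le\frac{\Xi_1}d\Big(\frac{\Xi_1n}d\Big)^{\max\{R-T,0\}}\le\frac{\Xi_1}{\Xi}\le\frac1{16}.
\]
By Lemmas~\ref{lem:kernel} and~\ref{lem:process}, every column $v$ of $\Omega^\top\widehat W$ satisfies $|\langle u_\star,v\rangle|\le\|v\|/4$. If $\|v-w_1\|\le1/4$, the left side is at least $1/\sqrt2-1/4>0.45$ and the right side is at most $5/16$. Thus no column recovers the first neuron.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We treat the three phases in order. Constants may depend on $K,\kappa,\delta$, and $C_\star$ is chosen last. There are $T_1+J+2\le K+\log d+3$ rounds, so there are enough batches, and the stated bound on the number of rounds follows from the definitions of $T_1$ and $J$.

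\emph{Phase 1.} Condition on $U=\widehat U_t$. Gaussian integration by parts in $U^\perp$ gives
\begin{equation}\label{eq:sat}
P_{U^\perp}\E[s\,g_{U,a}(x)x]=\frac1K\sum_k\E[g_{U,a}(x)\psi'(w_k^\top x)]\,P_{U^\perp}w_k .
\end{equation}
Put $\varrho_k^2=\|w_k\|^2+(a^2-1)\|P_Uw_k\|^2$. The $k$th expectation on the right lies in $[c(\varrho_k)-\eta,\,c(\varrho_k)]$. It is therefore within $2\eta$ of $c_k$ if $a\|P_Uw_k\|\le\eta$, and it lies in $[0,\eta]$ if $a\|P_Uw_k\|\ge1/\eta$. Each batch average in this phase has mean squared error at most $M^2d/n_0$. With probability $0.99$, all these errors have norm at most $\eta$.

The $K^2+1$ intervals $(\eta/a,\,1/(\eta a))$, $a\in\mathcal A$, are disjoint. One of them contains none of the at most $K^2$ numbers $\|P_{\widehat U_t}w_k\|$ with $1\le t\le T_1$. Fix this $a$, and put
\[
I_t=\{k:a\|P_{\widehat U_t}w_k\|\le\eta\},\qquad r_t=\sum_{k\in I_t}c_kw_k .
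\]
These sets decrease and $I_0=[K]$. By \eqref{eq:sat}, $r_t$ is within distance $3K\eta$ of $\widehat U_{t+1}$ for $t<T_1$. For $l\in I_{t+1}$ it follows that $|\langle r_t,w_l\rangle|\le3K\eta+\eta\|r_t\|\le4K\eta$. Hence $|\langle r_t,r_{t'}\rangle|\le2K^2\eta$ for all $t<t'\le T_1$. Lemma~\ref{lem:cheb} forces $I_{T_1}=\emptyset$, and so
\[
\|P_{\widehat U_{T_1}}w_k\|\ge\eta^{2K^2+1}\qquad\text{for every }k .
\]
The dimension of $\widehat U_{T_1}$ is bounded. Thus, with probability $0.99$, $\min_k|\langle\alpha,w_k\rangle|$ is at least a positive constant.

\emph{Phase 2.} Integration by parts gives $r^3\beta(r)=\E[\psi(r\mathsf g)(\mathsf g^3-3\mathsf g)]$ and, for $r>0$,
\begin{equation}\label{eq:mono}
\frac{d}{dr}\big(r^3\beta(r)\big)=\E[\psi'(r\mathsf g)(\mathsf g^4-3\mathsf g^2)]=r\,\E[\psi''(r\mathsf g)\mathsf g^3]<0 .
\end{equation}
In particular, $\beta$ is negative and bounded away from zero on $[1/2,1]$. Also $\sigma_K(W^\star)\ge1/(2\kappa)$. The matrix
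\[
P=\E[s\,\mathcal H(x)(\alpha,I,I)]=\frac1K\sum_k\beta(\|w_k\|)\langle\alpha,w_k\rangle w_kw_k^\top
\]
therefore has the same range as $W^\star$, and $\sigma_K(P)$ is at least a positive constant.

Let $O$ be an orthonormal basis of this range, and let $\vartheta_j$ be the largest principal angle between $O$ and $V_j$. With probability $0.99$, $\tan\vartheta_0\le C\sqrt d$. Write the matrix computed in step $j$ as $PV_j+\Delta_j$. For unit vectors $v,v'$ we have $\E[\mathcal H(x)(\alpha,v,v')^2]\le6$. By Markov's inequality, with probability $0.99$, for all $j\le J$,
\[
\|\Delta_j\|^2\le Cd\log d/n_0,\qquad\|O^\top\Delta_j\|^2\le C\log d/n_0 .
\]
Put $\gamma=\sqrt{\Gamma d/n}<1$. For any prescribed constant $C_1$, a large enough $C_\star$ gives
\begin{equation}\label{eq:noise}
\|\Delta_j\|\le\frac{\gamma\,\sigma_K(P)}{C_1},\qquad\|O^\top\Delta_j\|\le\frac{\sigma_K(P)}{C_1\sqrt d}.
\end{equation}
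If $C_1$ is large and $\tan\vartheta_j\le C\sqrt d$, then $\sigma_K(O^\top(PV_j+\Delta_j))\ge\frac12\sigma_K(P)\cos\vartheta_j$. Therefore
\[
\tan\vartheta_{j+1}\le\frac{2\|\Delta_j\|}{\sigma_K(P)\cos\vartheta_j}\le\frac{3\gamma}{C_1}\max\{1,\tan\vartheta_j\}.
\]
By induction, $\tan\vartheta_j\le\max\{1,\gamma^j\sqrt d\}$ for $j\ge1$. Since $\gamma^J\sqrt d\le1$, we obtain $\tan\vartheta_{J+1}\le3/C_1$.

\emph{Phase 3.} The rank-one terms of a tensor $\sum_k\lambda_ka_k^{\otimes3}$ are uniquely determined when the $\lambda_k$ are nonzero and the $a_k$ are linearly independent \cite[Theorem 1.1]{bcmv}. By \eqref{eq:mono}, the term $\beta(\|a_k\|)a_k^{\otimes3}$ determines $a_k$. Thus $\mathcal T$ is continuous and injective on the compact set $\mathcal K$ modulo column permutations, and its inverse is uniformly continuous.

For large $C_1$ we have $V^\top W^\star\in\mathcal K$ and $\|W^\star-VV^\top W^\star\|_\F\le3\sqrt K/C_1$. The batch average in Phase 3 has mean $\frac1K\sum_k\beta(\|w_k\|)(V^\top w_k)^{\otimes3}$. With probability $0.99$, it is within $C/C_1+C/\sqrt{n_0}$ of $\mathcal T(V^\top W^\star)$. A fine net and large $C_1$ and $C_\star$ now give $\|\widehat W-W^\star\|_\F\le\delta$, up to a permutation.

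\emph{The case $n\ge e\Gamma d^2$.} Omit Phase 1 and draw $\alpha$ uniformly from the unit sphere of $\R^d$. With probability $0.99$, $\sigma_K(P)\ge1/(C\sqrt d)$. Then \eqref{eq:noise} holds with $\gamma=\sqrt{\Gamma d^2/n}$. The rest of the proof applies with $J=\lceil\log d/\log(\gamma^{-2})\rceil$. \hfill$\square$

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:chain}}

Put $\rho=(\kappa^2-1)/(\kappa^2+1)=1/\cosh\theta$. It suffices to ensure $\|I-\Sigma\|\le\rho$ and $\sum_jN_j\le K$.

The range of $I-\Sigma$ consists of vectors $g$ that take a constant value $g_j$ on each $L_j$ and vanish elsewhere. With $g_{T+1}=0$, such a vector satisfies
\[
g^\top(I-\Sigma)g=2\sum_{j=1}^{T+1}F_jg_{j-1}g_j,\qquad\|g\|^2=\sum_{j=1}^{T+1}F_j(g_{j-1}^2+g_j^2).
\]
Replacing $g_j$ by $(-1)^jg_j$ negates the first expression. So $\|I-\Sigma\|\le\rho$ follows if, for all $g$,
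\begin{equation}\label{eq:hardy}
\sum_{j=1}^{T+1}F_jD_j\ge0,\qquad D_j=\rho(g_{j-1}^2+g_j^2)-2g_{j-1}g_j .
\end{equation}

\emph{Growing groups.} Take $F_j=\lceil2e^{(2j-1)\theta}\rceil$, and put $v_j=e^{j\theta}g_j$ and $q=e^{-\theta}$. Then
\[
e^{(2j-1)\theta}D_j=(v_j-v_{j-1})^2+(v_{j-1}^2-v_j^2)\tanh\theta .
\]
Without the rounding, the sum in \eqref{eq:hardy} would equal $2\mathcal E$, where $\mathcal E=v_0^2\tanh\theta+\sum_j(v_j-v_{j-1})^2$. Since $D_j\ge-(1-\rho)(g_{j-1}^2+g_j^2)$, rounding lowers the sum by at most $2(1-\rho)\sum_jg_j^2$. By the Cauchy--Schwarz inequality, $v_j^2\le(j+\coth\theta)\mathcal E$. Hence
\[
(1-\rho)\sum_jg_j^2\le\frac{(1-q)^2}{1+q^2}\cdot\frac{1+2q^2}{(1-q^2)^2}\,\mathcal E\le\mathcal E,
\]
which proves \eqref{eq:hardy}. Moreover $1-q^2\ge1/\kappa$, so $\sum_jN_j\le2\sum_jF_j\le6\kappa e^{(2T+1)\theta}$. As $\theta\ge2/\kappa$, this is at most $K$ for $T=\lfloor\Lambda-\kappa\rfloor$. We obtain a chain of length at least $\Lambda-2\kappa$ whenever $\Lambda\ge\kappa$.

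\emph{Equal groups.} Take $F_j=2$ and $T=\max\{0,\lfloor\kappa/4\rfloor-1\}$. Then $\sum_jN_j=4T+2\le K$. Put $\mathcal D=\sum_j(g_j-g_{j-1})^2$. Since $g_j^2\le(T+1-j)\mathcal D$, we have $\sum_j(g_{j-1}^2+g_j^2)\le(T+1)^2\mathcal D$. Therefore
\[
\sum_jD_j\ge\Big(1-\frac{2(T+1)^2}{\kappa^2+1}\Big)\mathcal D\ge0 .
\]
The longer of the two chains proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cheb}}

There are finitely many sequences of sets. The inner products $\langle r_t,r_{t'}\rangle$ are continuous functions of $W^{\star\top}W^\star$, which ranges over a compact set. It is therefore enough to rule out exact orthogonality.

Suppose that $r_0,\dots,r_{T_1}$ are pairwise orthogonal. They are nonzero, so the sets $I_t$ decrease strictly. Hence
\begin{equation}\label{eq:count}
|I_t|\ge T_1-t+1,\qquad\text{and in particular } T_1<K .
\end{equation}
Let $f_t\in\R^K$ have entries $c_k\mathbf 1\{k\in I_t\}$, and put $f_{T_1+1}=0$. The normalized differences $e_t=(f_t-f_{t+1})/\|f_t-f_{t+1}\|$ are orthonormal. Let $A$ be the compression of $W^{\star\top}W^\star$ to their span. Its spectrum lies in $[\sigma_K^2,\kappa^2\sigma_K^2]$, where $\sigma_K=\sigma_K(W^\star)$. Since the vectors $W^\star f_t=r_t$ are orthogonal, $A$ is tridiagonal in the basis $(e_t)$, and $Af_0$ is a multiple of $e_0$.

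If $\pi$ is a polynomial of degree at most $t$ with $\pi(0)=1$, it follows that $\pi(A)f_0-f_0\in\spn\{e_0,\dots,e_{t-1}\}$. Projecting onto the remaining basis vectors gives $\|f_t\|\le\|\pi(A)f_0\|$. The rescaled Chebyshev polynomial has $\|\pi(A)\|\le1/\cosh(t\theta)\le2e^{-t\theta}$. Using $3/8\le c_k\le1/2$, we obtain
\[
|I_t|<8Ke^{-2t\theta}.
\]
By \eqref{eq:count}, $T_1=\lceil\Lambda+8\kappa\rceil$. Taking $t=\lceil\Lambda\rceil$ gives $T_1-t+1<8\kappa$, so $T_1<\Lambda+8\kappa$. This is a contradiction. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:kernel}}

Realize $X$ as the first $n$ rows of $\bar X\Omega^\top$, with $\Omega$ independent of those rows of $\bar X$ and of their labels. The player takes $Q_1$ to be the coordinate vectors of the last $p$ rows, which we call spare. Call $\bar X^\top q$ \emph{accessible} if $q$ is a known combination of the queries made so far. The player knows the image under $\bar X$ of each accessible vector, and all inner products between such vectors.

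The player simulates the algorithm and samples $\Omega$ only as needed. It keeps an orthonormal list of accessible vectors $\bar v_j$ and an orthonormal list of explicit vectors $v_j$, which record the constraints $\Omega\bar v_j=v_j$. Given the history of the algorithm and the first $n$ rows of $\bar X$, the matrix $\Omega$ is uniform subject to these constraints.

For each column $v$ of a forward query or of the output, the player needs $\Omega^\top v$. If necessary, it extends the list $(v_j)$ by Gram--Schmidt so that its span contains $v$. The new partner $\bar v_j$ must be a uniform unit vector orthogonal to the earlier ones. The player obtains it by applying Gram--Schmidt to an unused spare row, which is a standard Gaussian vector independent of the simulation so far. Then $\Omega^\top v$ is accessible, and $Xv$ is known. At most $Rb+K\le p$ spare rows are used.

For a backward query $S_t$, extended by zeros on the spare rows, the player chooses $Q_{t+1}$ so that the columns of $\bar X^\top S_t$ become accessible. It extends the list $(\bar v_j)$ by Gram--Schmidt and draws the new partners $v_j$ uniformly from its own seed. This determines $X^\top S_t=\Omega\bar X^\top S_t$. At the end, the columns of $\Omega^\top\widehat W$ are accessible. \hfill$\square$

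\subsection{Proof of Lemma~\ref{lem:process}}

Put $\Pi_t=\sum_{r\le t}Q_rQ_r^\top$. Define $E_t\in\R^{(d-K)\times p}$ and $C_t$ by the QR factorization
\[
\Big(I-\sum_{r<t}E_rE_r^\top\Big)G^\top Q_t=E_tC_t .
\]
Condition on $Z$, the labels and the seed, and reveal $G^\top Q_1,\,GE_1,\,G^\top Q_2,\,GE_2,\dots$ in this order. The items up to $GE_t$ determine $GG^\top Q_t$, and hence $Q_{t+1}$. So each item is a linear measurement of $G$ chosen from the earlier ones. By induction, the block of $G$ orthogonal to all left and right directions used so far remains standard Gaussian.

It follows that $C_t$ has the law stated in (c). Also $Q_r^\top GE_t=0$ for $r<t$, and $Q_t^\top GE_t=C_t^\top$. Therefore
\[
GE_t=Q_tC_t^\top+(I-\Pi_t)G_t
\]
for a fresh standard Gaussian matrix $G_t$, whose component $\Pi_tG_t$ we supply independently. In particular $E_r^\top G^\top Q_t=G_r^\top Q_t$ for $r<t$. Define $A_t$ and $Y_t$ by (b) and (d), and define $B_t$ by
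\begin{equation}\label{eq:Bexact}
B_tC_t=Z^\top Q_t-\sum_{r<t}B_rG_r^\top Q_t .
\end{equation}
This is \eqref{eq:B}, because $G_r^\top Q_t=Y_r^\top Q_t-B_r^\top A_t$. We now have
\[
\bar X^\top Q_t=\binom{B_t}{E_t}C_t+\sum_{r<t}\binom{B_r}{E_r}G_r^\top Q_t,
\qquad
\bar X\binom{B_t}{E_t}=(I-\Pi_t)Y_t+\sum_{r\le t}Q_rA_r^\top B_t+Q_tC_t^\top .
\]
These identities express the answer $\bar X\bar X^\top Q_t$ through the queries and $(A_r,C_r,Y_r)_{r\le t}$, which proves (a). The first identity also shows that each $v$ in the span has the form $(B_{\le R+1}\xi,\,[E_1,\dots,E_{R+1}]\xi)$ for some $\xi$. Then $\|\xi\|\le\|v\|$, and the last claim follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:growth}}

The \emph{transcript} consists of the labels, the seed and all the $(A_t,C_t,Y_t)$. It determines $Q_t$, $B_t$, $\mu_t$ and $\nu_t$. We extend the functions in (a) measurably to all possible transcripts, keeping the queries orthonormal. An event is \emph{negligible} if it has probability $O(d^{-2})$.

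\emph{Step 1: adding a little noise to $A_t$.} Outside a negligible event, $\|Z\|_\F\le\bar n$, $\|G_t\|_\F\le\bar n$ and $\sigma_{\min}(C_t)\ge\sqrt d/2$ for all $t$. Then \eqref{eq:Bexact} gives
\begin{equation}\label{eq:crude}
1+\sum_t\|B_t\|_\F\le(1+\bar n)^{R+1}\le D:=d^{3(R+1)} .
\end{equation}
Put $\tau=D^{-5}$ and $\widetilde Z=\sqrt{1-\tau^2}\,Z+\tau Z'$, where $Z'$ is an independent copy of $Z$. Outside a negligible event, $\|\widetilde Z\|_\F\le\bar n$ and $\|\widetilde Z-Z\|_\F\le2\tau\bar n$.

Let $\mathbb P_1$ be the process of Lemma~\ref{lem:process} with (b) replaced by $A_t=\widetilde Z^\top Q_t$. The original process is obtained by using $\widetilde Z$ in the labels and in (d) as well. Couple the two processes step by step, given $Z$ and $\widetilde Z$. The labels differ with probability at most $\sqrt{\bar n}\,\|\widetilde Z-Z\|_\F$. The first difference occurs at $Y_t$ with conditional probability at most $\|(\widetilde Z-Z)B_t\|_\F$. By \eqref{eq:crude}, the two transcripts agree outside a negligible event. It therefore suffices to prove the lemma under $\mathbb P_1$, where \eqref{eq:crude} again holds outside a negligible event.

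Under $\mathbb P_1$, formula \eqref{eq:B} becomes
\begin{equation}\label{eq:Bnoisy}
B_{t+1}C_{t+1}=\Big(Z-\sum_{r\le t}G_rB_r^\top\Big)^{\!\top}Q_{t+1}+\big(I+B_{\le t}B_{\le t}^\top\big)(\widetilde Z-Z)^\top Q_{t+1}.
\end{equation}
Outside a negligible event, the last term has norm at most $2\tau\bar nD^2\le1$.

\emph{Step 2: making the samples independent.} Let $\mathbb P_2$ be the process in which each $A_t$ is instead fresh and uniform on $[-\bar n,\bar n]^{K\times p}$. Under $\mathbb P_1$, the matrix $Z'$ enters only through the products $Z'^\top Q_t$, and the queries are orthonormal. Given $Z$ and the earlier transcript, $A_t$ is thus Gaussian with covariance $\tau^2I$. All other transition kernels of the two processes agree. For every event $\mathcal B$ determined by $Z$ and the transcript, we obtain
\begin{equation}\label{eq:change}
\mathbb P_1\big(\mathcal B\cap\{\text{all entries of all }A_t\text{ lie in }[-\bar n,\bar n]\}\big)\le(\bar n/\tau)^{K\bar p}\,\mathbb P_2(\mathcal B).
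\end{equation}

Fix $t\le R$, a deterministic subspace $U\subseteq\R^K$, and a unit vector $u\in\R^K$ orthogonal to $U$. Write $B=B_{\le t}$. Let $\xi_i\in\R^{K+tp}$ be the $i$th row of $[Z,G_1,\dots,G_t]$, where $G_r=Y_r-ZB_r$. Define
\[
\mathcal V=U+\text{column span of }\binom BI,\qquad\tilde u=\binom{u}{-B^\top u}.
\]
Then $\tilde u\perp\mathcal V$. Applying this observation to any $w\in\R^K$ orthogonal to $U$ gives
\begin{equation}\label{eq:proj}
\|P_{\mathcal V}w\|\le\|B^\top w\| .
\end{equation}

Under $\mathbb P_2$, condition on $ZP_U$ and on the transcript up to round $t$. This fixes $B$, $Q_{t+1}$ and every $P_{\mathcal V}\xi_i$. The $A_r$ carry no information about $Z$, and the likelihood of the labels and of $Y_1,\dots,Y_t$ factorizes over the rows. Hence the $\xi_i$ are conditionally independent. Each is a standard Gaussian vector conditioned on $P_{\mathcal V}\xi_i$ and reweighted by $1+s_ih(z_i)$.

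Let $\E_i$ denote the conditional Gaussian expectation without this weight. By integration by parts, the mean of $\langle\tilde u,\xi_i\rangle$ under the reweighted law is
\begin{equation}\label{eq:mi}
m_i=\frac{s_i\,\E_i[\partial_uh]}{1+s_i\,\E_i[h]} .
\end{equation}
Since $\psi'=(1-\psi^2)/2\le1\pm\psi$, the function $\log(1+s_ih)$ is $1$-Lipschitz. Thus $|m_i|\le1$. A Gaussian shift also shows that the moment generating function of $\langle\tilde u,\xi_i\rangle/\|\tilde u\|$ at $\ell$ is at most $e^{\ell^2/2+|\ell|}$. So this variable is sub-Gaussian with an absolute constant. For each column $q$ of $Q_{t+1}$, Hoeffding's inequality shows that
\begin{equation}\label{eq:conc}
\Big|\sum_iq_i\big(\langle\tilde u,\xi_i\rangle-m_i\big)\Big|\le\lambda\|\tilde u\|
\end{equation}
fails with $\mathbb P_2$-probability at most $2e^{-c\lambda^2}$.

We use two kinds of pairs $(U,u)$:
\begin{enumerate}
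\item[(i)] for $t\le T$, $U=U_t$ and $u$ in a fixed orthonormal basis of $U_{t+1}^\perp\subseteq\R^K$;
\item[(ii)] $U=u_\star^\perp\subseteq\R^K$ and $u=u_\star$.
\end{enumerate}
Take $\lambda^2=CK\bar p\log(\bar n/\tau)$, which is $(Kb\log d)^{O(1)}$. By \eqref{eq:change} and a union bound, \eqref{eq:conc} holds under $\mathbb P_1$ for all these pairs, rounds and columns, outside a negligible event. From now on we work under $\mathbb P_1$, with $m_i$ defined by formula \eqref{eq:mi}.

\emph{Step 3: bounding the means.} For each $w\in\{w_1,\dots,w_K,u_\star\}$ with $P_{\mathcal V}w\ne0$, consider the unit vector $v$ along $P_{\mathcal V}w$. Let $\zeta_i$ be the largest of the numbers $|\langle v,\xi_i\rangle|$, or zero if there is no such $w$. Under $\E_i$, each $w^\top z_i$ is Gaussian with variance $1-\varrho^2$ and with mean at most $\varrho\zeta_i$ in absolute value, where $\varrho=\|P_{\mathcal V}w\|\le1$. Since $1+s\psi(z)=2\phi(sz)$, we have
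\[
1+s_i\E_i[h]\ge\phi(-\zeta_i)\ge\tfrac12e^{-\zeta_i}.
\]

In case (i), $u$ is orthogonal to $\sum_kw_k$ and to all $w_l$ with $l\notin I_t$. Hence
\[
\partial_uh(z)=\frac1K\sum_{l\in I_t}\langle u,w_l\rangle\big(\psi'(w_l^\top z)-\E\psi'(\mathsf g)\big).
\]
The function $a\mapsto\E\psi'(a+\sqrt{1-\varrho^2}\,\mathsf g)$ is even and has a bounded second derivative. Its value at zero is within $C\varrho^2$ of $\E\psi'(\mathsf g)$. For $l\in I_t$, \eqref{eq:hidden} and \eqref{eq:proj} give $\|P_{\mathcal V}w_l\|^2\le\mu_t$. Therefore $|\E_i[\partial_uh]|\le C\mu_t(1+\zeta_i^2)$.

In case (ii),
\[
\partial_uh(z)=\frac{\psi'(w_1^\top z)-\psi'(w_2^\top z)}{\sqrt2K}.
\]
For fixed $P_Uz$, this is an odd Lipschitz function of $u_\star^\top z$. Under $\E_i$, the vector $P_Uz_i$ is fixed, and by \eqref{eq:proj} the mean of $u_\star^\top z_i$ is at most $\sqrt{\nu_t}\,\zeta_i$ in absolute value. Therefore $|\E_i[\partial_uh]|\le C\sqrt{\nu_t}\,\zeta_i$.

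Put $\omega=\mu_t$ in case (i) and $\omega=\sqrt{\nu_t}$ in case (ii). In both cases,
\begin{equation}\label{eq:mbound}
m_i^2\le\min\{1,\ C\omega^2e^{4\zeta_i}\},\qquad\|\tilde u\|^2\le2(1+\omega^2).
\end{equation}

\emph{Step 4: summing over the samples.} The rows of $[Z,G_1,\dots,G_{R+1}]$ are i.i.d.\ standard Gaussian vectors. The directions that define $\zeta_i$ depend on the data, so we need a uniform bound. We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl} in the following form. For $\bar n$ i.i.d.\ points and a class of VC dimension $v$, with probability $1-\delta$, every set $S$ in the class contains at most $2\bar n\,\mathbb P(S)+C(v\log\bar n+\log(1/\delta))$ points.

Apply this to halfspaces in $\R^{K+\bar p}$. Outside a negligible event, for all $t$, all unit vectors $v$ and all thresholds $r$,
\[
\#\{i:|\langle v,\xi_i\rangle|>r\}\le2\bar n\,\mathbb P(|\mathsf g|>r)+C(K+\bar p)\log d .
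\]
Integrate this over the level sets of $r\mapsto\min\{1,C\omega^2e^{4r}\}$, and sum over the at most $K+1$ directions. By \eqref{eq:mbound},
\[
\sum_im_i^2\le CK\big(n\omega^2+(K+\bar p)\log d\big).
\]

Finally, multiply \eqref{eq:Bnoisy} by $u^\top$. The entries of the first term on the right are the sums $\sum_iq_i\langle\tilde u,\xi_i\rangle$. By \eqref{eq:conc}, the Cauchy--Schwarz inequality and $\sigma_{\min}(C_{t+1})\ge\sqrt d/2$,
\[
\|B_{t+1}^\top u\|^2\le\frac{Cp}d\Big(\sum_im_i^2+\lambda^2\|\tilde u\|^2+1\Big)\le\frac{\Xi_0}{Kd}\,(1+n\omega^2).
\]
Case (ii) gives \eqref{eq:nu}. Summing case (i) over the basis of $U_{t+1}^\perp$ and using $U_t\subseteq U_{t+1}$ gives \eqref{eq:mu}. \hfill$\square$

\end{document}
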